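# THE CRITICAL KERNEL GROWTH IN CRAMÉR TYPE MODERATE DEVIATIONS FOR STUDENTIZED U-STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n$ be a Studentized U-statistic of degree $m\ge2$ whose first projection $g$ has mean zero, variance one and a finite third moment. Suppose that the kernel is bounded in absolute value by a constant plus $\sum_i|g(x_i)|L(|g(x_i)|)$, where $L\ge1$ is nondecreasing. We prove that $P(T_n\ge x)/(1-\Phi(x))\to1$ uniformly on $[0,o(n^{1/6})]$ for all such kernels if and only if $L(u)=O(\ln u)$. The relation $\ln P(T_n\ge x_n)\sim-x_n^2/2$ holds for all such kernels and all $x_n\to\infty$ with $x_n=o(\sqrt n)$ if and only if $L$ is bounded. For $m=2$ and unbounded $L$ with $L(u^2)=O(L(u))$, the worst-case level at which this relation breaks down is found with its exact constant.

**Mathematics Subject Classification.** 60F10, 62E20.

**Keywords and phrases.** Moderate deviation, U-statistic, jackknife, kernel domination, lower bound.

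## 1. INTRODUCTION AND MAIN RESULTS

Consider i.i.d. observations $X,X_1,\dots,X_n$ and an integrable symmetric kernel $h$ of fixed degree $m\ge2$. Put $\theta=Eh(X_1,\dots,X_m)$ and $g(x)=Eh(x,X_2,\dots,X_m)$, and suppose that $0<\sigma_1^2=\mathrm{Var}\,g(X)<\infty$. With $B$ running over the $m$-subsets of $\{1,\dots,n\}$, let

$$U_n=\binom nm^{-1}\sum_Bh(X_B),\qquad q_i=\binom{n-1}{m-1}^{-1}\sum_{B\ni i}h(X_B).\tag{1.1}$$

Inference about $\theta$ is usually based on the jackknife Studentized U-statistic (Arvesen [2])

$$T_n=\frac{\sqrt n\,(U_n-\theta)}{R_n},\qquad R_n^2=\frac{m^2(n-1)}{(n-m)^2}\sum_{i=1}^n(q_i-U_n)^2.\tag{1.2}$$

We set $0/0=0$, and $a/0=\pm\infty$ according to the sign of $a\neq0$. Replacing $h$ by $(h-\theta)/\sigma_1$ does not change $T_n$, so we take $\theta=0$ and $\sigma_1=1$ throughout.

Early moderate deviation results for $T_n$ are due to Vandemaele and Veraverbeke [14] and Wang [15]. For $m=2$, Lai, Shao and Wang [8] introduced the condition

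$$h^2(x_1,\dots,x_m)\le c_0\Big[1+\sum_{i=1}^mg^2(x_i)\Big].\tag{1.3}$$

They showed that it implies

$$\ln P(T_n\ge x_n)\sim-x_n^2/2\tag{1.4}$$

whenever $x_n\to\infty$ and $x_n=o(\sqrt n)$. When $E|g(X)|^3<\infty$, they also obtained

$$P(T_n\ge x)=(1-\Phi(x))(1+o(1))\tag{1.5}$$

uniformly on $[0,o(n^{1/6})]$, where $\Phi$ is the standard normal distribution function. Shao and Zhou [12] extended (1.5), with an error bound, to every $m$ and to the range $o(n^{1/2-1/p})$ under a $p$th moment, $2<p\le3$.

Conditions of the form (1.3) also underlie the two-sample theory of Chang, Shao and Zhou [3] and the high-dimensional theory of Wu, Yang, Zhou and Guo [16]. The Berry–Esseen bound needs no such condition; see Jing, Liu, Wang and Zhou [6]. Shao and Zhou [12, Sect. 3] raised the question of weakening (1.3), and expected that it cannot be dropped altogether. The restriction is also pointed out by Leung and Shao [9].

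Condition (1.3) says that $h$ grows at most linearly in $g$. The purpose of this paper is to determine how much faster it may grow. Call a nondecreasing function $L:[0,\infty)\to[1,\infty)$ a *growth function*. For $p>2$, write $h\in\mathcal H_m(L,p)$ if the kernel and the law of $X$ satisfy $\theta=0$, $\sigma_1=1$, $E|g(X)|^p<\infty$ and

$$|h(x_1,\dots,x_m)|\le c_0+\sum_{i=1}^m|g(x_i)|\,L(|g(x_i)|)\tag{1.6}$$

for some $c_0\ge0$. Neither the kernel nor the law depends on $n$. Condition (1.3) corresponds to constant $L$.

**Theorem 1.1.** *Let $m\ge2$, $p>2$, $\nu=\min\{p,3\}$ and $\beta\ge0$. For a growth function $L$ the following are equivalent:*

*(i) $L(u)=O((\ln u)^\beta)$ as $u\to\infty$;*

*(ii) for every $h\in\mathcal H_m(L,p)$, (1.4) holds whenever $x_n\to\infty$ and $x_n=o(n^{1/(4\beta+2)})$.*

*If $\beta\ge1/(\nu-2)$, they are also equivalent to:*

*(iii) for every $h\in\mathcal H_m(L,p)$, (1.5) holds uniformly on $[0,o(n^{1/(4\beta+2)})]$.*

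*When (i) fails, some $h\in\mathcal H_m(L,p)$ with finite moments of all orders satisfies*

$$\limsup_{n\to\infty}n^{-1/(2\beta+1)}\ln P(T_n\ge n)=0.\tag{1.7}$$

The two conclusions of [8] thus have different critical growth rates. The case $\beta=0$ shows that linear growth cannot be relaxed at all for (1.4) on its full range. The case $\beta=1$, $p=3$ shows that for (1.5) it can be relaxed to $|g|\ln|g|$, and no further. Necessity here concerns the whole class; an individual kernel of faster growth may still have normal tails.

Theorem 1.1 follows from two quantitative results, both expressed through

$$\kappa_n=\inf_{u\ge1}\Big\{2p\ln u+\frac{n}{2L(u)^2}\Big\}.\tag{1.8}$$

The first requires the regularity condition

$$\lim_{u\to\infty}L(u)=\infty,\qquad\sup_{u\ge1}L(u^2)/L(u)<\infty.\tag{1.9}$$

**Theorem 1.2.** *Let $m\ge2$, $p>2$, $\nu=\min\{p,3\}$ and $h\in\mathcal H_m(L,p)$, where $L$ satisfies (1.9). If $x_n\to\infty$ and $x_n=o(\sqrt n)$, then*

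$$-(1+o(1))\frac{x_n^2}2\le\ln P(T_n\ge x_n)\le-(1+o(1))\min\Big\{\frac{x_n^2}2,\frac{\kappa_n}{m-1}\Big\}.\tag{1.10}$$

*Moreover, there are $c,K>0$ such that, for each fixed $\eta\in(0,1)$,*

$$\frac{P(T_n\ge x)}{1-\Phi(x)}=1+O\Big(\frac{(1+x)^\nu}{n^{\nu/2-1}}+\frac{(\ln n)^K}{\sqrt n}\Big)\tag{1.11}$$

*uniformly for $0\le x\le\min\{cn^{1/2-1/\nu},\,(1-\eta)\sqrt{2\kappa_n/(m-1)}\}$.*

The logarithmic term in (1.11) is absent from the bound of [12] under (1.3). It matters only when $\nu=3$ and $x$ is at most a power of $\ln n$.

**Theorem 1.3.** *Let $m\ge2$, $p>2$, and let $L$ be any unbounded growth function. There is $h\in\mathcal H_m(L,p)$ with $E|h|^p<\infty$ such that, as $n\to\infty$,*

$$\ln P(T_n\ge n)\ge-(1+o(1))\kappa_n-O(\ln n).\tag{1.12}$$

Under (1.9), $\kappa_n$ exceeds a positive power of $n$. For $m=2$ the kernel of Theorem 1.3 therefore satisfies

$$\ln P(T_n\ge x_n)\sim-\min\{x_n^2/2,\ \kappa_n\}\qquad(x_n\to\infty,\ x_n=o(\sqrt n)),$$

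and by (1.10) no member of the class has a heavier tail on this scale. Hence $\sqrt{2\kappa_n}$ is the exact breakdown level. For $m\ge3$ our results locate that level only within a factor $\sqrt{m-1}$.

If $L(u)\sim\lambda(\ln u)^\beta$ with $\lambda,\beta>0$, then

$$\kappa_n\sim\frac{p(2\beta+1)}{\beta}\Big(\frac{\beta n}{2p\lambda^2}\Big)^{1/(2\beta+1)}.\tag{1.13}$$

For example, $m=2$, $p=3$ and $L(u)\sim\ln u$ give the level $(972\,n)^{1/6}$. If instead $L(u)=1+u^\epsilon$, then $\kappa_n=O(\ln n)$. By (1.12), normal tails can then fail at a constant multiple of $\sqrt{\ln n}$, however small $\epsilon>0$ is.

The two terms in (1.8) describe how the failure occurs. The first is the logarithmic cost of two observations with $g$ close to $u$ and to $-u$. Their kernel sections may have size $uL(u)$, so a bias of size $1/L(u)$ in the rest of the sample can hide both from the jackknife. The second term is the cost of that bias. Novak [10] used a vanishing Studentizer to refute a nonuniform bound for self-normalized sums, with a law depending on $n$. Our example uses a single law and relies on the interaction of two observations.

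Section 2 derives the theorems from three propositions. The first two are proved in Section 3, and the third, which contains the construction, in Section 4.

## 2. PROOFS OF THEOREMS

Write $g_i=g(X_i)$ and

$$S_n=\sum_{i=1}^ng_i,\quad V_n^2=\sum_{i=1}^ng_i^2,\quad N_n=\frac{nU_n}m,\quad D_n^2=\sum_{i=1}^nq_i^2,\quad Z_n=\frac{N_n}{D_n}.$$

As in [8], the identity $\sum(q_i-U_n)^2=D_n^2-nU_n^2$ gives, for $x\ge0$,

$$\{T_n\ge x\}=\{Z_n\ge x'\},\qquad x'=x\Big[\frac{(n-m)^2}{n(n-1)}+\frac{m^2x^2}n\Big]^{-1/2}.\tag{2.1}$$

Up to the end of Proposition 2.2, and in Section 3, we assume the hypotheses of Theorem 1.2. The constants $c,C>0$ may change from line to line, but never depend on $n,x,y$ or $\rho$.

By (1.9), there is $b\ge1$ with $L(u)\le C(\ln u)^b$ for $u\ge2$. We have

$$cn^{1/(2b+1)}\le\kappa_n=o(n),\qquad\Lambda:=2L(e^{\kappa_n})\le C\sqrt{n/\kappa_n}.\tag{2.2}$$

For the first bound, split the infimum in (1.8) at $\ln u=n^{1/(2b+1)}$. For the second, take $u$ large and fixed. For the third, the choice $u=e^{\kappa_n/(4p)}$ gives $L(u)^2\le n/\kappa_n$, and $L(u^{4p})\le CL(u)$ by (1.9).

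Put $w=1+c_0+|g|L(|g|)$ and $w_i=w(X_i)$. Then $w\ge\max\{1,|g|\}$ and $|h(X_B)|\le\sum_{i\in B}w_i$. Given $y\ge1$, let

$$\tau=y/\sqrt n,\quad A=\{w\le1/\tau\},\quad J=\{i:X_i\in A\},\quad I=\{i:X_i\notin A\},\quad k=|I|,$$

$$\bar S=\sum_{j\in J}g_j,\qquad\bar V^2=\sum_{j\in J}g_j^2,\qquad G^2=\sum_{a\in I}g_a^2,\qquad F^2=\sum_{a\in I}w_a^2.$$

Fix $\delta\in(0,1/2]$ with $2+2\delta<p$. Then $Ew^{2+2\delta}(X)<\infty$, and so

$$Ew^j1_{A^c}\le C\tau^{2+2\delta-j}\quad(j=0,1,2),\qquad Ew^j1_A\le C\tau^{2+2\delta-j}\quad(j=3,4).\tag{2.3}$$

Since $L(u)\to\infty$, we also have, as $\tau\to0$,

$$\tau\sup_A|g|\to0,\qquad\inf_{A^c}|g|\to\infty,\qquad w=(1+o(1))|g|L(|g|)\ \text{ uniformly on }A^c.\tag{2.4}$$

The first proposition compares $Z_n$ with $S_n/V_n$ when $F$ is not too large. The second controls the samples on which this comparison is ineffective.

**Proposition 2.1.** *If $y\ge1$ and $\tau$ is sufficiently small, there is an event $\Omega_n$ with $P(\Omega_n^c)\le Cne^{-y^2}$ on which*

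$$|D_n-V_n|\le C(y+\tau F),\qquad|N_n-S_n|\le Cy(y+\tau F).\tag{2.5}$$

*Furthermore, $\bar V^2/n\to1$ uniformly on $\Omega_n$ as $\tau\to0$.*

**Proposition 2.2.** *Fix $\eta\in(0,1)$. There are $c,C>0$ such that, for large $n$, $\ln n\le x\le2\sqrt{\kappa_n}$, $y=2x$ and $0\le\rho\le1$,*

$$P\big(\max\{Z_n,S_n/V_n\}\ge x,\ G^2\ge\rho n\big)\le e^{-x^2(1/2+c\rho-C\tau^\delta)}+Cne^{-4x^2}+e^{-(1-\eta)\kappa_n/(m-1)}.\tag{2.6}$$

**Proposition 2.3.** *Let $L$ be any unbounded growth function, $m\ge2$, $u_n\ge n^5$ and $p_n\ge p>2$. There is $h\in\mathcal H_m(L,p)$ with $E|h|^p<\infty$ such that*

$$\ln P(T_n\ge n)\ge-2p_n\ln(nu_n)-(1+o(1))\frac n{2L(u_n)^2}-O(\ln n).\tag{2.7}$$

*If $p_n\to\infty$, then $h$ has finite moments of all orders.*

*Proof of Theorem 1.2.* In (2.1) we have $x'=x[1+O((1+x^2)/n)]$. Replacing $x$ by $x'$ does not affect (1.10), and in the range of (1.11) it changes $1-\Phi(x)$ by a factor $1+O((1+x)^4/n)$. After adjusting $c$ and $\eta$, it is therefore enough to treat $Z_n$.

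We begin with (1.11). Jing, Shao and Wang [7] proved that

$$P(S_n/V_n\ge x)=(1-\Phi(x))\big[1+O((1+x)^\nu n^{1-\nu/2})\big]\tag{2.8}$$

for $0\le x\le n^{1/2-1/\nu}(E|g(X)|^\nu)^{-1/\nu}$. Let $x$ lie in the range of (1.11), and take $y=2\max\{x,(\ln n)^{b+1}\}$. We shall find an event $\mathcal A\subset\Omega_n$ and a nonrandom $\varepsilon\to0$ such that

$$|D_n-V_n|\le\varepsilon V_n\quad\text{and}\quad|N_n-S_n|\le y\varepsilon V_n\quad\text{on }\mathcal A,\tag{2.9}$$

$$P\big(\max\{Z_n,S_n/V_n\}\ge x,\ \mathcal A^c\big)\le n^{-1}(1-\Phi(x)).\tag{2.10}$$

If $x\le(\ln n)^{b+1}$, let $\mathcal A=\Omega_n\cap\{\max_i|g_i|\le e^{y^2}\}$. Then $P(\mathcal A^c)\le Cne^{-y^2}$, which gives (2.10). On $\mathcal A$ we have $V_n^2\ge n/2$ and $F\le2L(e^{y^2})G\le Cy^{2b}V_n$. Thus (2.5) gives (2.9) with $\varepsilon=Cy^{2b}\tau$.

If $x>(\ln n)^{b+1}$, let $\rho=L(n)^{-2}$ and $\mathcal A=\Omega_n\cap\{G^2<\rho n\}$. On $\mathcal A$ we have $|g_a|\le n$ for $a\in I$, so $F\le2L(n)G\le2\sqrt n$. Hence (2.9) holds with $\varepsilon=C\tau$. Also,

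$$\tau^\delta\le Cn^{-\delta/3}=o(\rho),\qquad\rho x^2\ge c(\ln n)^2,\qquad x^2/2\le(1-\eta)^2\kappa_n/(m-1).$$

Therefore (2.10) follows from (2.6), (2.2) and $1-\Phi(x)\ge cx^{-1}e^{-x^2/2}$.

In both cases (2.9) and $x\le y$ yield

$$\{S_n/V_n\ge x+2y\varepsilon\}\cap\mathcal A\subset\{Z_n\ge x\}\cap\mathcal A\subset\{S_n/V_n\ge x-2y\varepsilon\}.$$

Now use (2.10) and (2.8), applying the latter to $-g$ if $x-2y\varepsilon<0$. The relative error in (1.11) is found to be

$$O\big((1+x)^\nu n^{1-\nu/2}+(1+x)y\varepsilon\big).$$

In the first case $(1+x)y\varepsilon=O((\ln n)^K/\sqrt n)$ with $K=(b+1)(2b+3)$. In the second it is $O(x^3/\sqrt n)=O(x^\nu n^{1-\nu/2})$. This proves (1.11).

For $x_n\le\ln n$, (1.10) follows from (1.11), so assume $x_n>\ln n$. The upper bound follows from (2.6) with $x=\min\{x_n,2\sqrt{\kappa_n}\}$ and $\rho=0$, because $\eta$ is arbitrary.

For the lower bound take $y=2x_n$ and fix $\eta>0$. On $\Omega_n\cap\{k=0\}$, Proposition 2.1 gives $D_n=(1+o(1))\sqrt n$ and $N_n\ge S_n-Cx_n^2$. Thus, for large $n$,

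$$P(Z_n\ge x_n)\ge P(k=0)\,P\big(S_n\ge(1+\eta)x_n\sqrt n\mid k=0\big)-Cne^{-4x_n^2}.$$

By (2.3), $P(k=0)=e^{-o(x_n^2)}$. Given $k=0$, the $g_i$ are i.i.d. with mean $o(\tau)$ and variance $1+o(1)$, and they are bounded by $o(1/\tau)$ in view of (2.4).

We apply Kolmogorov's lower exponential bound [13, Thm. 5.2.2]. It says that if $z_n\to\infty$, a sum of $n$ centered i.i.d. variables with variance $1+o(1)$ and bound $o(\sqrt n/z_n)$ exceeds $z_n\sqrt n$ with probability at least $e^{-(1+o(1))z_n^2/2}$. The conditional probability above is therefore at least $e^{-(1+\eta+o(1))^2x_n^2/2}$. Letting $\eta\downarrow0$ completes the proof. $\square$

*Proof of Theorem 1.3.* Choose $u_n^*\ge1$ at which the expression in (1.8) is at most $\kappa_n+1$. Apply Proposition 2.3 with $u_n=n^5u_n^*$ and $p_n=p$, and note that $L(u_n)\ge L(u_n^*)$. $\square$

*Proof of Theorem 1.1.* Assume (i). Enlarging $L$ enlarges the class $\mathcal H_m(L,p)$. If $\beta>0$, we may therefore take $L(u)=C(\ln(e+u))^\beta$. This function satisfies (1.9), and $\kappa_n\asymp n^{1/(2\beta+1)}$ by (1.13). So (1.10) gives (ii). The inequality $\beta\ge1/(\nu-2)$ is equivalent to $1/(4\beta+2)\le1/2-1/\nu$, and under it (1.11) gives (iii).

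If $\beta=0$, fix the sequence $x_n=o(\sqrt n)$. Choose a concave, increasing, unbounded function $\phi$ on $[0,\infty)$ with $\phi(0)\ge\sup L$ and $\phi(n)=o(\sqrt n/x_n)$. Replace $L(u)$ by $\phi(\ln^+u)$. Then (1.9) holds and $\kappa_n\ge\min\{2pn,\,n/(2\phi(n)^2)\}$. Hence $x_n^2=o(\kappa_n)$, and (1.10) again gives (ii).

Now suppose that (i) fails. Then $L$ is unbounded, and there are $t_j\to\infty$ with $K_j=L(e^{t_j})/t_j^\beta\to\infty$. For $n_j=\lceil K_jt_j^{2\beta+1}\rceil$ and large $j$,

$$\kappa_{n_j}\le2pt_j+t_j/K_j=o\big(n_j^{1/(2\beta+1)}\big).$$

Apply Proposition 2.3 with $u_n=n^5u_n^*$ as above and $p_n\to\infty$. It gives

$$-\ln P(T_n\ge n)\le Cp_n(\kappa_n+\ln n),$$

and (1.7) follows if $p_n$ grows slowly enough. Finally, choose $x_n\to\infty$ with $x_n/n^{1/(4\beta+2)}$ tending to zero sufficiently slowly. Then $\ln P(T_n\ge x_n)=o(x_n^2)$ along $(n_j)$, so both (ii) and (iii) fail. $\square$

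## 3. PROOFS OF PROPOSITIONS 2.1 AND 2.2

We use two Bernstein inequalities from Arcones and Giné [1, Prop. 2.3]; the first goes back to Hoeffding [5]. Write $U_n(f)$ for the U-statistic with kernel $f$. A kernel is *canonical* if its integral in each variable vanishes.

**Lemma 3.1.** *Let $f$ be a symmetric kernel of degree $d$ with $|f|\le M$ and $Ef^2\le v^2$. For $t>0$,*

$$P(|U_n(f)-Ef|\ge t)\le2\exp\Big(-\frac{\lfloor n/d\rfloor t^2}{2v^2+2Mt}\Big).\tag{3.1}$$

*If $f$ is canonical, then, with constants depending only on $d$,*

$$P(n^{d/2}|U_n(f)|\ge t)\le C_d\exp\Big(-\frac{c_d\,t^{2/d}}{v^{2/d}+(Mt^{1/d}n^{-1/2})^{2/(d+1)}}\Big).\tag{3.2}$$

Define

$$r_i=\binom{n-1}{m-1}^{-1}\sum_{B\ni i,\ B\setminus\{i\}\subset J}h(X_B),\qquad\bar N=\binom{n-1}{m-1}^{-1}\sum_{B\subset J}h(X_B).$$

Given $X_i$, the variable $r_i$ is a U-statistic of degree $m-1$ in the other observations. Its kernel is $h(X_i,x_2,\dots,x_m)\prod_{l\ge2}1_A(x_l)$. By (1.6) and (2.3), Lemma 3.1 applies to it with

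$$M=w_i+(m-1)/\tau,\qquad v=w_i+C,\qquad|E(r_i\mid X_i)-g_i|\le C(\tau^2w_i+\tau).\tag{3.3}$$

**Lemma 3.2.** *If $y\ge1$ and $\tau$ is sufficiently small, there is an event $\Omega_n$ with $P(\Omega_n^c)\le Cne^{-y^2}$ on which*

*(a) $k\le Cy^2/\ln(1/\tau)$;*

*(b) $\sum_{j\in J}w_j^2\le Cn$ and $1-C\tau^\delta\le\bar V^2/n\le1+C\tau^\delta+C\tau^2\sup_Ag^2$;*

*(c) $|r_i-g_i|\le C\tau w_i$ for all $i$;*

*(d) $|\bar N-\bar S|\le Cy^2$.*

*Proof.* By (2.3), $E\tau^{-2\delta k}\le\exp(n\tau^{-2\delta}P(A^c))\le e^{Cy^2}$. Markov's inequality gives (a).

The upper bounds in (b) follow from (3.1) with $d=1$, since $Ew^41_A\le C\tau^{2\delta-2}$ and $w^21_A\le\tau^{-2}$. For the lower bound, $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives

$$P(\bar V^2\le nEg^21_A-t)\le\exp\big(-t^2/(2nEg^41_A)\big).$$

Take $t=Cn\tau^\delta$ and use $Eg^21_A\ge1-C\tau^{2\delta}$.

Part (c) follows from (3.3), from (3.1) with $t=C\tau w_i$, and from a union bound.

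For (d), put $\psi=h-\sum_lg(x_l)$ and $\bar\psi=\psi\prod_l1_A(x_l)$. Then

$$\bar N=\binom{n-1}{m-1}^{-1}\binom{n-k-1}{m-1}\bar S+\frac nmU_n(\bar\psi).$$

The coefficient of $\bar S$ is $1+O(k/n)$, and $|\bar S|\le Cn$ by (b). In view of (a), it remains to show that $|U_n(\bar\psi)|\le C\tau^2$ outside an event of probability $Ce^{-y^2}$. Write the Hoeffding decomposition as

$$U_n(\bar\psi)=E\bar\psi+\sum_{d=1}^m\binom mdU_n(f_d),$$

with $f_d$ canonical. We have $|\psi|\le2\sum_lw(x_l)$ and $E\psi(x,X_2,\dots,X_m)=0$. Bonferroni's inequality and (2.3) therefore give

$$|E\bar\psi|\le\sum_{l<l'}E|\psi|1_{A^c}(X_l)1_{A^c}(X_{l'})\le C\tau^3.$$

Similarly, $|E\bar\psi(x,X_2,\dots,X_m)|\le C(\tau^2w(x)+\tau)1_A(x)\le C\tau$. Thus $|f_1|\le C\tau$, and (3.1) yields $|U_n(f_1)|\le C\tau^2$ with the required probability.

For $d\ge2$ we have $|f_d|\le C/\tau$ and $Ef_d^2\le C$. Taking $t$ to be a large multiple of $y^d$ in (3.2) gives $|U_n(f_d)|\le C\tau^d$ with the required probability. This proves (d). $\square$

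Below, $\|\cdot\|_I$ and $\|\cdot\|_J$ denote Euclidean norms over the indicated indices.

**Lemma 3.3.** *On $\Omega_n$,*

$$\|q-g\|_J\le Cy+C\sqrt{k/n}\,F,\qquad\|q-r\|_I\le CkF/n,\tag{3.4}$$

$$\Big|N_n-\bar S-\sum_{a\in I}r_a\Big|\le Cy^2+Ck^{3/2}F/n.\tag{3.5}$$

*Proof.* Put $W=\sum_{a\in I}w_a$, so that $k\le W\le\sqrt kF$. By (b), $\sum_{l=1}^nw_l\le Cn+W$. Hence, for $i\ne a$,

$$\binom{n-1}{m-1}^{-1}\sum_{B\supset\{i,a\}}|h(X_B)|\le\frac Cn\Big(w_i+w_a+\frac Wn\Big).\tag{3.6}$$

Summing over $a\in I\setminus\{i\}$ gives $|q_i-r_i|\le C(kw_i+W)/n$. Together with (b) and (c), this proves (3.4).

The difference $N_n-\bar N-\sum_{a\in I}r_a$ is the contribution of the sets $B$ with $|B\cap I|\ge2$. Summing (3.6) over pairs in $I$ bounds it by $CkW/n$. Now (d) gives (3.5). $\square$

*Proof of Proposition 2.1.* By (a) and (c), $k\le Cy^2$ and $\|r-g\|_I\le C\tau F$. So (3.4) bounds the Euclidean norm of $(q_i-g_i)_{i\le n}$ by $C(y+\tau F)$. Likewise, (3.5) and $\sum_{a\in I}|r_a-g_a|\le C\sqrt k\,\tau F$ give the second part of (2.5). The assertion about $\bar V$ follows from (b) and (2.4). $\square$

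From now on let $x$, $y$ and $\eta$ be as in Proposition 2.2, and put $\epsilon=\eta/6$. By (2.2) and (2.4),

$$\tau\to0,\qquad\tau\Lambda\le C,\qquad w_a\le\Lambda|g_a|\ \text{ if }a\in I\text{ and }|g_a|\le e^{\kappa_n}.\tag{3.7}$$

Call an index $a$ *hidden* if $a\in I$ and $|r_a|<\epsilon|g_a|$. Let $\Omega_n'=\Omega_n\cap\{\max_i|g_i|\le e^{\kappa_n}\}$. The next lemma is the source of both constants in (1.8).

**Lemma 3.4.** *For large $n$,*

$$P(Z_n\ge x,\ \Omega_n',\ \text{some index is hidden})\le Cn^{3p+2}e^{-(1-5\epsilon)\kappa_n/(m-1)}.$$

*Proof.* Condition on $X_a$, where $a\in I$ and $u=|g_a|\le e^{\kappa_n}$. Since $w_a>1/\tau$, (3.3) and (3.7) give $M\le mw_a$ and

$$|E(r_a\mid X_a)-g_a|\le C\tau^2w_a\le C\tau u.$$

If $a$ is hidden, $r_a$ must therefore deviate from its conditional mean by at least $(1-2\epsilon)u$. By (2.4), $2v^2+2Mu=(2+o(1))u^2L(u)^2$, uniformly in $X_a$. Hence (3.1) and the definition of $\kappa_n$ give

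$$P(a\text{ is hidden}\mid X_a)\le2\exp\Big(-\frac{(1-5\epsilon)n}{2(m-1)L(u)^2}\Big)\le2u^{2p/(m-1)}e^{-(1-5\epsilon)\kappa_n/(m-1)}.\tag{3.8}$$

For $m\ge3$ we have $2p/(m-1)\le p$. Integrating (3.8) and summing over $a$ proves the lemma in that case.

Let $m=2$. There are two possibilities for a hidden index $a$.

*Case 1: $|g_{a'}|\ge u/n^3$ for some $a'\ne a$.* Let $r_a'$ be the average of $h(X_a,X_j)1_A(X_j)$ over $j\ne a,a'$. Then $|r_a-r_a'|\le4w_a/(n-1)=o(u)$. So $r_a'$ also deviates from its conditional mean by at least $(1-2\epsilon)u$, and the probability of this deviation obeys the bound in (3.8). Given $X_a$, the variable $r_a'$ is independent of $X_{a'}$, and

$$P(|g_{a'}|\ge u/n^3\mid X_a)\le Cn^{3p}u^{-p}.$$

Multiplying, integrating and summing over $a,a'$ bounds the probability of this case by $Cn^{3p+2}E|g(X)|^pe^{-(1-5\epsilon)\kappa_n}$.

*Case 2: $|g_j|<u/n^3$ for all $j\ne a$.* By (b), some $j\in J$ has $|g_j|\ge1/2$. Hence $u\ge n^3/2$, and $w_j\le\omega:=C\Lambda u/n^3$ for all $j\ne a$. It follows that $|N_n-q_a|\le n\omega$.

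Since $N_n\ge xD_n\ge2D_n$ and $|q_a|\le D_n$, we obtain $D_n\le n\omega$. Consequently, for every $j\ne a$,

$$|h(X_a,X_j)|\le(n-1)|q_j|+2n\omega\le3n^2\omega\le u/4,\tag{3.9}$$

where we used $\Lambda\le C\sqrt n$.

Let $\pi=P(|h(X_a,X)|>u/4\mid X_a)$. Then

$$u\le E(|h(X_a,X)|\mid X_a)\le u/4+w_a\pi+Ew(X),$$

so $\pi\ge1/(2\Lambda)$ for large $n$. Given $X_a$, the event (3.9) thus has probability at most $e^{-(n-1)/(2\Lambda)}$. By (2.2), $n/\Lambda\ge c\sqrt{n\kappa_n}$ and $\kappa_n=o(n)$. So this case has probability at most $ne^{-\kappa_n}$ for large $n$. $\square$

When no index is hidden, the large observations enter the denominator. The Cauchy–Schwarz inequality then limits their effect in terms of their number. For self-normalized sums this device is used by Griffin and Kuelbs [4] and Shao [11].

*Proof of Proposition 2.2.* We have $P(\max_i|g_i|>e^{\kappa_n})\le Cne^{-p\kappa_n}$. By (2.2) and Lemmas 3.2 and 3.4, the last two terms of (2.6) cover the complement of $\Omega_n'$ and the event in Lemma 3.4. It remains to consider samples in $\Omega_n'$ with $G^2\ge\rho n$ for which either $Z_n\ge x$ and no index is hidden, or $S_n/V_n\ge x$.

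Consider the first alternative. Put

$$H=\|r\|_I,\qquad t=H/\sqrt n,\qquad s=\sqrt k/x.$$

Then $s\to0$ uniformly, by (a). Also $H\ge\epsilon G$, so (3.7) gives $F\le\Lambda G\le CH/\tau$. From (b) and (3.4),

$$\|q\|_J\ge\sqrt n\,(1-C\tau^\delta-Cst),\qquad\|q\|_I\ge(1-C\tau)H.$$

Use $z^2\ge2z-1$ for $z=\|q\|_J/\sqrt n$, and absorb the term in $st$ by the arithmetic-geometric mean inequality. Together with (3.5), this gives

$$\frac{D_n^2}n\ge1+\frac{t^2}4-C\tau^\delta-Cs^2,\qquad\frac{N_n}{x\sqrt n}\le\frac{\bar S}{x\sqrt n}+C\tau+2st.\tag{3.10}$$

Under the second alternative, take $t=G/\sqrt n$. Then (3.10) holds with $(S_n,V_n)$ in place of $(N_n,D_n)$, because $V_n^2=\bar V^2+G^2$ and $S_n\le\bar S+\sqrt kG$.

In either case $t\ge\epsilon\sqrt\rho$ and

$$\frac{\bar S}{x\sqrt n}\ge\sqrt{1+t^2/4}-2st-C\tau^\delta-Cs^2.$$

For $t\ge0$ and $s\le1/36$,

$$\sqrt{1+t^2/4}\ge1+\frac{\min\{t,t^2\}}9,\qquad2st\le\frac{\min\{t,t^2\}}{18}+18s^2.$$

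Therefore, for some constant $C_1$,

$$x\bar S/\sqrt n+C_1k\ge x^2\big(1+\epsilon^2\rho/18-C\tau^\delta\big).\tag{3.11}$$

The left side of (3.11) is a sum of i.i.d. variables. On $A$ we have $|xg/\sqrt n|\le1$. Using $e^z\le1+z+z^2/2+|z|^3$ for $|z|\le1$, together with (2.3), we find

$$Ee^{x\bar S/\sqrt n+C_1k}=\big(Ee^{xg/\sqrt n}1_A+e^{C_1}P(A^c)\big)^n\le\Big(1+\frac{x^2}{2n}+C\tau^{2+2\delta}\Big)^n\le e^{x^2/2+Cx^2\tau^{2\delta}}.$$

By Markov's inequality, the probability of (3.11) is bounded by the first term on the right of (2.6). $\square$

## 4. PROOF OF PROPOSITION 2.3

We first take $m=2$. The law of $X$ will contain one pair of rare values for each sample size $n\ge n_0$, where $n_0$ is large.

Let $d_n$ be the least integer of the same parity as $n$ such that

$$\ell_n:=\frac{n-2}{d_n}\le\min\{L(u_n)-3,\sqrt n\},\qquad d_n>0.$$

Since $L(u_n)\to\infty$,

$$d_n\sim\max\{n/L(u_n),\sqrt n\}=o(n).\tag{4.1}$$

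Choose $z_n\in[2u_n,3u_n]$ successively so that the numbers

$$a_n^\pm=n^4\pm z_n,\qquad n\ge n_0,$$

are all distinct. Then $u_n\le|a_n^\pm|\le4u_n$.

Let $Y$ take each of the values $a_n^+$ and $a_n^-$ with probability $\pi_n=(nu_n)^{-p_n}$. These atoms contribute arbitrarily little to the total mass and to the first two moments when $n_0$ is large. We can therefore split the remaining mass equally between two points of $[-2,2]$ so that $EY=0$ and $EY^2=1$.

Let $\xi$ be a symmetric random sign independent of $Y$, and set $X=(Y,\xi)$. The state space is countable, so $X$ may equally be coded as a real random variable. Define

$$\alpha(a_n^\pm)=\mp\ell_nz_n,\qquad\gamma(a_n^+,a_n^-)=\gamma(a_n^-,a_n^+)=(n-2)n^4,$$

and let $\alpha$ and $\gamma$ vanish elsewhere. The kernel is

$$h\big((s,e),(s',e')\big)=s+s'+ee'\big[\alpha(s)+\alpha(s')-\gamma(s,s')\big].\tag{4.2}$$

**Lemma 4.1.** *The kernel (4.2) belongs to $\mathcal H_2(L,p)$, with $g(X)=Y$ and $E|h|^p<\infty$. If $p_n\to\infty$, all its moments are finite.*

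*Proof.* Put $M(s)=|s|+|\alpha(s)|+\sup_{s'}\gamma(s,s')$, so that $|h|\le M(s)+M(s')$. For $s=a_n^\pm$ we have $|s|\ge u_n\ge n^5$. Hence

$$|\alpha(s)|\le\ell_n|s|+n^{9/2}\le(\ell_n+1)|s|,\qquad\gamma(s,s')\le|s|,$$

and

$$M(s)\le(\ell_n+3)|s|\le\min\big\{|s|L(|s|),\ 16\sqrt n\,u_n,\ s^2\big\}.\tag{4.3}$$

At the two remaining values, $M(s)=|s|\le2$.

If $2<r\le p_n$, then $\pi_n(\sqrt n\,u_n)^r\le n^{-r/2}$, which is summable. This proves the moment assertions. Since $\xi$ is centered and independent of $Y$, integrating (4.2) in one argument gives $g(s,e)=s$. Condition (1.6) now follows from (4.3). $\square$

Consider the event

$$\mathcal E_n=\Big\{X_1=(a_n^+,1),\ \ X_2=(a_n^-,1),\ \ \sum_{j=3}^n\xi_j=d_n,\ \ \max_{3\le j\le n}|Y_j|\le n\Big\}.$$

By Stirling's formula and (4.1),

$$\ln P\Big(\sum_{j=3}^n\xi_j=d_n\Big)\ge-(1+o(1))\frac{d_n^2}{2n}-O(\ln n)\ge-(1+o(1))\frac n{2L(u_n)^2}-O(\ln n).$$

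Also, $P(|Y|>n)\le n^{-2}$. By independence, $\ln P(\mathcal E_n)$ is at least the right side of (2.7).

We show that $T_n\ge n$ on $\mathcal E_n$ for large $n$. By (4.3), $M(Y_j)\le n^2$ for $j\ge3$. Hence, uniformly for distinct $i,j\ge3$,

$$\begin{aligned}
h(X_1,X_j)&=n^4+z_n(1-\ell_n\xi_j)+O(n^2),\\
h(X_2,X_j)&=n^4-z_n(1-\ell_n\xi_j)+O(n^2),\\
h(X_1,X_2)&=2n^4-(n-2)n^4,\\
h(X_i,X_j)&=O(n^2).
\end{aligned}$$

For $j\ge3$, the two terms containing $z_n$ cancel each other in $q_j$. In $q_1$ and $q_2$ these terms sum to zero, because

$$\sum_{j=3}^n(1-\ell_n\xi_j)=n-2-\ell_nd_n=0.$$

Consequently

$$(n-1)q_i=2n^4+O(n^3)\qquad\text{for every }1\le i\le n.$$

Since $U_n$ is the average of the $q_i$, we obtain $U_n=2n^3+O(n^2)$ and $R_n=O(n^2)$. Thus $T_n\ge cn^{3/2}\ge n$, which proves (2.7) for $m=2$.

This conclusion does not depend on the convention for $R_n=0$. Given $\mathcal E_n$, with probability tending to one, both values of $Y$ in $[-2,2]$ occur among the indices with $\xi_j=1$. The corresponding $q_j$ then differ, so $R_n>0$.

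For $m\ge3$, use the kernel

$$h_m(x_1,\dots,x_m)=\frac1{m-1}\sum_{i<j}h(x_i,x_j).$$

It has the same first projection as $h$, and $|h_m|\le\sum_iM(s_i)$ for $x_i=(s_i,e_i)$. So it belongs to $\mathcal H_m(L,p)$ and has the required moments.

On any sample its U-statistic is $m/2$ times that of $h$. In every degree,

$$R_n^2=(n-1)\sum_{i=1}^n\big(U_{n-1}^{(i)}-U_n\big)^2,$$

where $U_{n-1}^{(i)}$ is computed without $X_i$. Hence $R_n$ is multiplied by $m/2$ as well, and $T_n$ is unchanged. This proves Proposition 2.3. $\square$
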